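# A short proof of semidefinite exactness for random diagonal quadratic programs with a normalized ball constraint

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the theorem in Burer and Ye's correction [2] to their paper [1]. The theorem concerns diagonal quadratically constrained quadratic programs (QCQPs) with a fixed number of constraints and an added ball constraint. If the vectors of quadratic coefficients have independent uniform directions, and the vectors of linear coefficients stay a fixed angle away from being perpendicular to them, then the Shor relaxation is exact with probability tending to 1. As in the proof in [2], the ball is imposed after the quadratic coefficient vectors have been normalized. We also treat the ball in the unscaled variables, where the conclusion holds for Gaussian data but can fail if the lengths of these vectors are unrestricted.

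The argument in [2] studies the tangent cones of a random polytope, uses their convergence to halfspaces to solve $n$ linear systems, and then invokes Theorem 1 of [1]. That theorem rests on Farkas' lemma, strong duality, and a rank bound for the dual matrix; Locatelli [4] rederives its exactness criterion from the KKT conditions. The proof below needs no polytope, tangent cones, or duality. Its point is that, with high probability, every solution of rank greater than 1 can be improved by moving weight from one diagonal entry to a *single* suitable entry, while adjusting one linear variable.

Several ingredients are known. The vector notation and the normalization come from [2]. The reduction of the matrix variable to its diagonal is standard; see Ben-Tal and den Hertog [3] and [4, Theorem 2.1]. Our improving move is a particular solution of system (5) of [1], and a two-index solution already appears in the proof of Proposition 3 there. Thus Lemma 1 below is a special case of a known criterion, which we prove directly. Primal arguments for exactness, and results for other random models, are given by Wang and Kılınç-Karzan [5]. No result of these papers is used in the proofs.

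Consider minimizing $x^TCx+2c^Tx$ over $x\in\mathbb R^n$ subject to $x^TA_ix+2a_i^Tx\le b_i$ for $i=1,\dots,m$, where all the matrices are diagonal. Collect the coefficients of $x_j$ in the vectors

$$f_j:=(C_{jj},[A_1]_{jj},\dots,[A_m]_{jj})^T,\qquad d_j:=(c_j,a_{1j},\dots,a_{mj})^T$$

of $\mathbb R^{1+m}$. Inequalities between vectors, including strict ones, hold in every entry, and $\|\cdot\|$ is the Euclidean norm. After adding a ball constraint with weights $w_j>0$ and radius $\rho>0$, the problem is

$$\min\Big\{t:\ \sum_{j=1}^n(x_j^2f_j+2x_jd_j)\le\binom tb,\quad \sum_{j=1}^nw_jx_j^2\le\rho^2\Big\},\tag{†}$$

and its Shor relaxation is

$$\min\Big\{t:\ \sum_{j=1}^n(X_{jj}f_j+2x_jd_j)\le\binom tb,\quad \sum_{j=1}^nw_jX_{jj}\le\rho^2,\quad X\succeq xx^T\Big\}.\tag{‡}$$

If (†) is feasible, then the feasible pairs $(x,X)$ of (‡) form a nonempty compact set, so (‡) has an optimal solution. The *rank* of a solution is the rank of $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$, which equals 1 exactly when $X=xx^T$. Let $r^*$ be the least rank of an optimal solution.

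The weights record the variables in which the ball is imposed. The proof in [2] passes to $\hat x_j=\sqrt{\|f_j\|}\,x_j$ and then applies a lemma that uses the constraint $\hat x^T\hat x\le\rho^2$. This is the case $w_j=\|f_j\|$, which our theorem covers with no restriction on the lengths. The statement in [2] instead writes $x^Tx\le\rho^2$, which is the case $w_j=1$. The two agree when every $\|f_j\|=1$, and we return to the difference after the theorem.

Define $g_j:=f_j/w_j$, and let $e_j$ be the $j$-th coordinate vector of $\mathbb R^n$.

**Lemma 1** *Suppose that for every $j$ there are an index $k$ and a scalar $\alpha$ such that $g_k<g_j+\alpha d_j$. Then every optimal solution of (‡) has rank 1.*

*Proof* Let $(x,X)$ be optimal, and suppose $X_{jj}>x_j^2$ for some $j$. With $k$ and $\alpha$ as in the hypothesis, set

$$y:=x-\tfrac12\epsilon\alpha\,e_j,\qquad z:=\operatorname{diag}(X)+\epsilon\Big(\frac{e_k}{w_k}-\frac{e_j}{w_j}\Big).$$

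For small $\epsilon>0$ we have $z_l\ge y_l^2$ for all $l$: there is slack at $l=j$, and otherwise $z_l\ge X_{ll}\ge x_l^2=y_l^2$. Hence the matrix $Z$ obtained from $yy^T$ by replacing its diagonal with $z$ satisfies $Z\succeq yy^T$.

Passing from $(x,X)$ to $(y,Z)$ leaves the second sum in (‡) unchanged, and changes the first by

$$\epsilon\,(g_k-g_j-\alpha d_j)<0.$$

So $(y,Z)$ is feasible with a smaller value of $t$, a contradiction. Thus the positive semidefinite matrix $X-xx^T$ has zero diagonal, and is therefore zero. $\square$

**Lemma 2** *Let $0\le\kappa<1$, and let $u_1,\dots,u_n$ be independent and uniform on the unit sphere of $\mathbb R^{1+m}$. With probability at least $1-M(1-\sigma)^n$, for every $p$ with $\|p\|\le\kappa$ there is a $k$ such that $u_k<p$ and $u_k<0$. Here $M$ and $\sigma\in(0,1)$ depend only on $m$ and $\kappa$.*

*Proof* Given such a $p$, replace its positive entries by zero and then lower all entries slightly. This produces $q<p$ with $q<0$ and $\|q\|<1$. The open sets $\{p:p>q\}$ obtained in this way cover the compact ball $\{\|p\|\le\kappa\}$, so finitely many of them, given by $q_1,\dots,q_M$, already cover it.

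For each $i$, the unit vectors $u<q_i$ form an open subset of the sphere, which is nonempty because it contains $q_i/\|q_i\|$. Let $\sigma>0$ be the smallest of the probabilities of these $M$ sets. By the union bound, each of them contains some $u_k$, except with probability at most $M(1-\sigma)^n$. $\square$

**Theorem** *Fix $m\ge1$ and $\theta\in(0,\frac\pi2]$. For each $n$, take a random instance of (†) in which:*

- *the directions $f_j/\|f_j\|$ are independent and uniform on the unit sphere, and the lengths $\|f_j\|>0$ are arbitrary;*
- *each $d_j$ is nonzero, and its angle $\phi_j$ with $f_j$ satisfies $|\phi_j-\frac\pi2|\ge\theta$;*
- *the ball is normalized, i.e., $w_j=\|f_j\|$, and $b$ and $\rho$ are chosen in any way that makes (†) feasible.*

*Then every optimal solution of (‡) has rank 1 with probability at least $1-M(1-\sigma)^n$, where $M$ and $\sigma\in(0,1)$ depend only on $m$ and $\theta$. In particular, $\operatorname{Prob}(r^*=1)\to1$ as $n\to\infty$.*

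*Proof* Let $p_j$ be the orthogonal projection of the unit vector $g_j$ onto $d_j^\perp$. Then $p_j=g_j+\alpha_jd_j$ for some scalar $\alpha_j$, and

$$\|p_j\|=\sin\phi_j\le\cos\theta<1.$$

Apply Lemma 2 with $u_k=g_k$ and $\kappa=\cos\theta$. With the stated probability, every $j$ has a $k$ with $g_k<p_j$, and Lemma 1 applies. $\square$

This completes the proof. Note that it does not require the interior feasible point assumed in [2], and that $d_j$, $b$ and $\rho$ may depend on all the other data.

We now turn to the ball $x^Tx\le\rho^2$ in the unscaled variables. The same two lemmas apply as long as many of the $f_j$ are nearly as long as the longest one. This covers the Gaussian data suggested in the closing remark of [2].

**Corollary** *In the setting of the theorem, take $w_j=1$ instead. Fix $\gamma\in(\cos\theta,1)$, and define*

$$R:=\max_j\|f_j\|,\qquad N:=|\{k:\|f_k\|\ge\gamma R\}|.$$

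*Suppose that the family of lengths is independent of the family of directions, and that $N\to\infty$ in probability. Then $\operatorname{Prob}(r^*=1)\to1$. These conditions hold if the lengths all equal one constant, or if the entries of the $f_j$ are i.i.d. standard Gaussian.*

*Proof* The projection $p_j$ of $f_j$ onto $d_j^\perp$ has norm at most $R\cos\theta$. Condition on the lengths, and apply Lemma 2 with $\kappa=(\cos\theta)/\gamma$ to the directions $u_k$ of the $N$ long vectors. Except with probability at most $M(1-\sigma)^N$, every $j$ has a long vector $f_k$ with $u_k<0$ and $u_k<p_j/(\gamma R)$. Then

$$f_k\le\gamma R\,u_k<p_j,$$

and Lemma 1 applies. Hence $\operatorname{Prob}(r^*>1)\le M\,\mathbb E[(1-\sigma)^N]\to0$.

For equal lengths, $N=n$. For Gaussian data, the lengths are independent of the directions, and $\operatorname{Prob}(\|f_j\|>s)=e^{-(1+o(1))s^2/2}$ as $s\to\infty$. Taking $s^2=(2/\gamma)\log n$ gives $\operatorname{Prob}(R>s)\le n^{1-1/\gamma+o(1)}\to0$. Meanwhile, the number of $k$ with $\|f_k\|>\gamma s$ is binomial with mean $n^{1-\gamma+o(1)}\to\infty$. So $N\to\infty$ in probability. $\square$

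**Remark** For $w_j=1$, some condition on the lengths is needed. The rescaling in [2] changes the ball, and the ball is not redundant: with high probability some $f_k<0$, and then the problem without the ball is unbounded. Read literally, with the unscaled ball, unrestricted lengths, and any admissible $b$ and $\rho$, the statement in [2] is false.

For a counterexample, let $m=1$ and $\theta<\pi/2$. Choose $\eta\in(0,1]$ with $\arctan\eta<\pi/2-\theta$, and put $\delta:=\eta/100$. Let $J$ be the counterclockwise rotation by $\pi/2$. Take independent uniform directions, and set

$$\|f_1\|=1,\quad d_1=f_1+\eta Jf_1,\qquad\quad \|f_j\|=\delta/n,\quad d_j=f_j\quad(j\ge2),$$

with $b=1/5$, $\rho=1$ and all $w_j=1$. The angle condition holds. Moreover, $x=0$ is feasible for (†), and $(0,\epsilon I)$ is strictly feasible for (‡) when $\epsilon>0$ is small, so the feasibility assumptions of [2] hold as well.

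Consider the event $\|f_1-(0,-1)^T\|\le\delta$, whose probability is positive and independent of $n$. On this event, whenever $X\succeq xx^T$ and $\operatorname{trace}(X)\le1$, the first sum in (‡) lies within distance $\delta+2\sqrt2\,\delta+3\delta<\eta/10$ of

$$(2\eta x_1,\ -X_{11}-2x_1)^T.$$

Hence $x=-e_1/2$, $X=e_1e_1^T$ is feasible for (‡), with objective value below $-0.9\eta$. On the other hand, a feasible point of (†) satisfies $x_1\ge-1$ and $x_1^2+2x_1>-0.3$. This forces $x_1>-0.2$, so its objective value exceeds $-0.5\eta$. Thus $r^*>1$ on this event, for every $n$. Any other prescribed radius $\rho$ gives the same example after multiplying each $d_j$ by $\rho$ and $b$ by $\rho^2$.
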